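# Exactly Unbiased Estimation from Quantized Random Projections: A Sharp Barrier for Fixed Thresholds, Removed by One Random Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Two unit vectors are sketched by $k$ independent Gaussian random projections, each rounded by a $b$-bit scalar quantizer, and their similarity is estimated from the codes without access to the projection matrix. For $b=1$, the Hamming distance gives an exactly unbiased estimate of the angle. We ask what exactly unbiased estimators can gain from further bits.

If the thresholds come from a fixed finite set, the cosine has no unbiased estimator. An unbiased estimator of the angle can reduce the variance of the Hamming estimator by at most an explicit factor of about $1.54$, whatever $k$ and $b$ are, and this constant is sharp. Under a fixed bit budget, $b=1$ is then optimal for unbiased estimation at every angle. The cause is that the cell probabilities satisfy no polynomial identities beyond their symmetries and margins.

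In contrast, a single additional projection with a continuously distributed threshold yields exactly unbiased estimators of both the cosine and the angle. Their variance attains the Cramér–Rao bound to first order in $k$ on any prescribed compact range of angles in $(0,\pi)$.

## 1 Introduction

Random projections followed by quantization turn high-dimensional vectors into short codes from which similarities can be recovered. The simplest version keeps only signs. If two vectors form the angle $\alpha$, each pair of signs disagrees with probability $\alpha/\pi$ [2, 3]. The rescaled Hamming distance is therefore unbiased for $\alpha$, with variance $\alpha(\pi-\alpha)/k$.

Li, Mitzenmacher and Slawski [1] study the maximum likelihood estimator (MLE) for $b$-bit codes. They use symmetry to reduce the table of joint codes to a smaller set of cells, and show that a suitably weighted cell count attains the asymptotic variance of the MLE. They also find that, for a given number of stored bits, larger $b$ pays off at high similarity. Their estimators are unbiased only asymptotically. This suggests a question: *can one keep the gain from additional bits together with the exact unbiasedness of the one-bit estimator?*

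**Contributions.** The answer depends on whether there are relations among the cell probabilities besides the symmetries used in [1] and the known margins.

- For fixed thresholds, there are no further polynomial relations. The only elementary functions of the similarity that have unbiased estimators are polynomials in the angle (Theorem 1).
- For fixed thresholds, we determine the least variance of an unbiased angle estimator for every $k$ (Theorem 2). We also find its largest possible gain over the Hamming estimator (Theorem 3).
- One extra projection with a random threshold restores first-order efficiency on compact ranges of angles (Theorem 4). If all nonzero thresholds are random, a closed-form unbiased estimator gains a factor arbitrarily close to $2^b-1$ as the angle tends to zero (Proposition 1).

**Related work.** Multi-bit estimators are analyzed in [1, 4, 5, 6] through their asymptotic variance or their nonzero bias. Side information for sign projections is used in [7], and [8] relates control variates to maximum likelihood in exponential families. Our lower bounds apply to arbitrary non-linear functions of all $k$ pairs of codes.

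The closest work in spirit is that of Mattner [9]. He shows that order statistics are complete in generic smooth parametric models, so that optimal unbiased estimators are generically inefficient. Messig and Strawderman [10] give complete curved families in quantal response. The model of [1] is not complete, and we identify all of its unbiased estimators of zero. The resulting bound is a case of the efficiency bound for known margins of Bickel, Ritov and Wellner [11]. The algebraic tools are classical theorems of Liouville and Ostrowski [15, 16, 17].

Dithering is the standard way to reconstruct a real number without bias [12, 13]. Jiang, Gao and Cai [14] show that one bit and finite shared randomness cannot do this on the whole line, because the expected output is bounded. That argument does not apply here, since the angle and the cosine are bounded.

**Notation.** We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The symbol $\pi$ always denotes the number.

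## 2 Fixed thresholds and the price of unbiasedness

Let the two vectors have angle $\alpha\in(0,\pi)$ and cosine $\rho=\cos\alpha$. Their projections $(z_j,z_j')$, $j=1,\dots,k$, are independent copies of a standard bivariate normal pair $(Z,Z')$ with correlation $\rho$. Put $N=1\{ZZ'<0\}$.

As in [1], a $b$-bit quantizer has thresholds $0,\pm t_1,\dots,\pm t_{K-1}$, where $K=2^{b-1}$ and $0<t_1<\dots<t_{K-1}$. We number the bins consecutively and let $q_j,q_j'$ be the bins of $z_j,z_j'$. Let $p(\alpha)$ be the $2K\times2K$ table of probabilities of $(q_j,q_j')$, and let $I(\alpha)$ be its Fisher information with respect to $\alpha$.

An *estimator* is an integrable function of the codes and, possibly, of randomness independent of the projections. The lower bounds of this section cover every scheme whose thresholds lie in a fixed finite set. The thresholds may vary with $j$, differ between the two vectors, or be selected randomly or adaptively. Indeed, the resulting codes can be computed from those of one finer quantizer.

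### 2.1 Which functions can be estimated

Let $\mathcal A$ be the affine space of real $2K\times2K$ tables with two properties:

- they are invariant under exchanging the two codes and under flipping both signs;
- their row sums are the normal probabilities of the bins.

Then $p(\alpha)\in\mathcal A$ for all $\alpha$. We call an analytic function *elementary* if it is locally obtained from $\rho$ by finitely many algebraic operations, exponentials and logarithms, with complex values allowed.

**Theorem 1.** *Fix the thresholds and a nonempty open interval of angles.*

*(a) A polynomial in the entries of the table that vanishes at $p(\alpha)$ throughout the interval vanishes on all of $\mathcal A$.*

*(b) An elementary function has an estimator that is unbiased throughout the interval if and only if it is a polynomial in $\alpha$ of degree at most $k$.*

Part (b) excludes the cosine, the Euclidean distance and the Gaussian kernel. By part (a), an estimator that is unbiased for $\alpha$ remains unbiased for $\pi\,\mathrm EN$ under every probability table in $\mathcal A$. It cannot exploit joint normality beyond the symmetries and the margins.

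### 2.2 The least variance

Define
$$V(\alpha;\mathbf t)=\pi^2\min_a\ \mathrm E_\alpha\big[(N-a(Z)-a(Z'))^2\big],\tag{1}$$
where $a$ ranges over even functions that are constant on the bins.

**Theorem 2.** *Fix the thresholds.*

*(a) For every $k$, if $T$ is unbiased for $\alpha$ on a nonempty open interval, then $\mathrm{Var}_\alpha(T)\ge V(\alpha;\mathbf t)/k$ for all $\alpha\in(0,\pi)$. At any given angle, equality holds for the unbiased estimator*
$$\frac\pi k\sum_{j=1}^k\big(1\{z_jz_j'<0\}-\bar a(z_j)-\bar a(z_j')\big),$$
*where $\bar a$ is the minimizer in (1) at that angle, centered to have mean zero.*

*(b) The ratio $V(\alpha;\mathbf t)/\{\alpha(\pi-\alpha)\}$ equals $1$ at $\alpha=\pi/2$ and tends to $1$ as $\alpha\to0$.*

*(c) Let $b\ge2$, and let $g$ be a non-constant function that has an unbiased estimator on $(0,\pi)$ for some $k$. Outside a discrete set of angles,*
$$\inf_{k,T}\ k\,\mathrm{Var}_\alpha(T)>g'(\alpha)^2/I(\alpha),$$
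*where $T$ ranges over the unbiased estimators of $g$ on $(0,\pi)$.*

The additional bits thus help only through control variates built from the margins. By (c), no change of the target function restores efficiency.

### 2.3 Implications for the trade-off between $k$ and $b$

Let $D(y)=e^{-y^2}\int_0^ye^{s^2}ds$ be Dawson's integral, and put
$$\kappa=\frac4{\pi^{3/2}}\int_0^\infty\frac{D(y)^2}{y^2(1+e^{-y^2})}\,dy\approx0.352.\tag{2}$$
The decimal value comes from quadrature. Our arguments use only $0.349<\kappa<0.38$, which we prove.

**Theorem 3.** *For all $b$, all fixed thresholds and all $\alpha\in(0,\pi)$,*
$$V(\alpha;\mathbf t)\ge(1-\kappa)\,\alpha(\pi-\alpha).$$
*The constant $1-\kappa$ cannot be increased.*

The supremum of the gain over the Hamming estimator is therefore $1/(1-\kappa)\approx1.54$. For comparison, as the quantizer is refined, the asymptotic gain of the MLE tends to $\alpha(\pi-\alpha)(1+\rho^2)/\sin^2\alpha$, which is unbounded as $\alpha\to0$.

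Now fix a budget of $B=kb$ bits per vector. For $b\ge2$, every unbiased angle estimator has variance greater than $0.62\,b\,\alpha(\pi-\alpha)/B$. Using $B$ signs gives $\alpha(\pi-\alpha)/B$. Under exact unbiasedness, $b=1$ is strictly best at every angle, including the high similarities at which the MLE favors larger $b$.

## 3 Random thresholds

We now allow continuously distributed thresholds. They are independent of the projections, shared by the two vectors and known to the estimator.

Keep any fixed quantizer for the first $k$ projections. Add one projection, quantized to two bits with thresholds $0,\pm\sqrt S$, where $S$ is exponential with mean $4$.

**Theorem 4.** *Let $g$ be an entire function that is real on the real line, such as $g(\alpha)=\alpha$ or $g(\alpha)=\cos\alpha$. Let $J\subset(0,\pi)$ be a compact interval. For each $k\ge64$, there is an estimator $\hat g$ based on these $k+1$ projections such that*
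$$\mathrm E_\alpha\hat g=g(\alpha)\quad\text{for all }\alpha\in(0,\pi),$$
$$\mathrm{Var}_\alpha(\hat g)=\frac{g'(\alpha)^2}{k\,I(\alpha)}+O(k^{-4/3})\quad\text{uniformly for }\alpha\in J.$$
*The implied constant depends on $g$, $J$ and the fixed thresholds.*

The construction starts from a standard one-step estimator, with the optimal weights of [1] evaluated at a pilot value. Its conditional bias factors into a small term, which the sign bits can estimate, and a bounded term, for which the extra projection is needed.

A closed form is available when every projection has its own random thresholds. Fix $\beta>1$. Let the squared positive thresholds $S_{jr}$, for $j\le k$ and $r\le K-1$, be independent exponentials with rate $(\beta-1)/2$. Let $B_{jr}$ indicate that both $\sqrt{S_{jr}}$ and $-\sqrt{S_{jr}}$ lie between $z_j$ and $z_j'$. Put
$$\Gamma=1+(2^b-2)(1-1/\beta),\qquad\gamma=(\beta-1/\beta)/2.$$

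**Proposition 1.** *For all $k$ and $b$, the estimator*
$$\hat\alpha=\frac\pi{\Gamma k}\sum_{j=1}^k\Big(|q_j-q_j'|+\frac2{\beta^2}\sum_{r=1}^{K-1}e^{\gamma S_{jr}}B_{jr}\Big)$$
*is unbiased for $\alpha$ on $(0,\pi)$. There are $C_\beta,\alpha_\beta>0$, depending only on $\beta$, such that*
$$k\,\mathrm{Var}_\alpha(\hat\alpha)\le\pi\alpha/\Gamma+C_\beta\alpha^2\qquad\text{for }\alpha\le\alpha_\beta.$$

This estimator is the $\ell_1$-distance of the codes plus a correction that is rarely nonzero for similar vectors. As $\alpha\to0$, its limiting gain over the Hamming estimator is at least $\Gamma$, which approaches $2^b-1$ for large $\beta$. By Theorem 2(b), the limiting gain for any fixed quantizer is at most $1$.

## 4 Conclusion

With finitely many possible thresholds, exact unbiasedness forfeits all but a constant factor of the benefit of finer quantization. One continuously distributed threshold recovers the full benefit to first order on compact ranges of angles.

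Our lower bounds concern bias that is exactly zero. They do not say how small the bias of an efficient estimator with fixed thresholds can be, and we leave that question open.

# Proofs

## A Preparations

With fixed thresholds, every sequence of codes has positive probability. Averaging an estimator over its external randomness preserves its mean and does not increase its variance. In Sections B–D we may therefore take estimators to be deterministic. Their means are then polynomials of degree at most $k$ in the table.

Write $F_{x,y}(\alpha)=\mathrm P_\alpha(Z>x,Z'>y)$. By Plackett's identity [18] (see also Lemma A.1 of [1]), the derivative of $F_{x,y}$ in $\rho$ is the joint density at $(x,y)$. Hence
$$\frac{dF_{x,y}}{d\alpha}=-\frac1{2\pi}\exp\Big(-\frac{(x+y)^2}{4(1+\rho)}-\frac{(x-y)^2}{4(1-\rho)}\Big).\tag{3}$$

For $s>0$, let $C_s$ count how many of $\pm\sqrt s$ lie between $Z$ and $Z'$, and let $B_s=1\{C_s=2\}$. Taking $x=\sqrt s$ and $y=\pm\sqrt s$ in (3) gives
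$$\mathrm EC_s=\frac2\pi\int_0^\alpha e^{-s/(1+\cos\vartheta)}d\vartheta,\qquad\mathrm EB_s=\frac1\pi\int_0^\alpha e^{-s/(1-\cos\vartheta)}d\vartheta.\tag{4}$$

Let $\mathcal C$ be the set of pairs of thresholds $c=(x,y)$ with $x\ge|y|$. It has $K^2$ elements, and we write $0$ for $(0,0)$. For any table, let $F_c$ be the total mass of the cells in $(x,\infty)\times(y,\infty)$. Along the model, $F_0=1/2-\alpha/(2\pi)$.

**Lemma A.1.** *The vector $F=(F_c)_{c\in\mathcal C}$ is a system of affine coordinates on $\mathcal A$.*

*Proof.* The symmetries leave $K(K+1)$ free entries. The $K$ distinct row constraints are independent, since each contains its own diagonal entry. Thus $\dim\mathcal A=K^2$. On $\mathcal A$,
$$F_{y,x}=F_{x,y},\qquad F_{-x,-y}=1-\Phi(-x)-\Phi(-y)+F_{x,y}.$$
So $F$ determines all quadrant sums, and hence the table. An injective affine map from $\mathcal A$ to $\mathbb R^{K^2}$ is bijective. ∎

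Finally, for $\alpha\le\pi/2$ let
$$h(z)=\mathrm E[N\mid Z=z]=\Phi(-|z|\cot\alpha),$$
and let $\bar h(Z)$ be the conditional mean of $N$ given the bin of $Z$. Here $\mathrm E[a(Z)a(Z')]\ge0$, because $Z,Z'$ are conditionally i.i.d. given a common Gaussian component. For centered $a$ that is constant on the bins, it follows that
$$\mathrm{Var}(N-a(Z)-a(Z'))\ge\mathrm{Var}\,N-4\,\mathrm{Cov}(a(Z),\bar h(Z))+2\,\mathrm{Var}\,a(Z).$$
Minimizing the right side yields
$$V/\pi^2\ \ge\ \mathrm{Var}\,N-2\,\mathrm{Var}\,\bar h(Z)\ \ge\ \mathrm{Var}\,N-2\,\mathrm{Var}\,h(Z).\tag{5}$$

## B Proof of Theorem 1

Put $v=\tan(\alpha/2)$, which is algebraic in $\rho$. Then (3) becomes
$$\frac{dF_c}{dv}=-\frac{e^{-(x^2+y^2)/4}}\pi\cdot\frac{e^{\psi_c(v)}}{1+v^2},\qquad\psi_c(v)=-\frac{(x+y)^2v^2+(x-y)^2v^{-2}}8.\tag{6}$$
Since $x\pm y\ge0$ on $\mathcal C$, the functions $\psi_c$ are distinct, and only $\psi_0$ is constant.

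All fields below consist of meromorphic functions of $v$ on a small disc centered in the given interval. They contain $\mathbb C$ and are closed under differentiation. An *elementary extension* is obtained by successively adjoining finitely many algebraic elements, exponentials and logarithms. We use three classical facts.

- **(O)** [15, 16] If functions whose derivatives lie in a field $\mathbb E$ are algebraically dependent over $\mathbb E$, then a nontrivial $\mathbb C$-linear combination of them lies in $\mathbb E$.
- **(L1)** [17] An element of a field $\mathbb F$ has an antiderivative in an elementary extension of $\mathbb F$ if and only if it equals $w_0'+\sum_i\lambda_iw_i'/w_i$ for some $w_i\in\mathbb F$ and $\lambda_i\in\mathbb C$.
- **(L2)** [17] Let $R,\psi\in\mathbb C(v)$ with $\psi$ non-constant. If $Re^\psi$ has an elementary antiderivative, then $R=w'+\psi'w$ for some $w\in\mathbb C(v)$.

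**Lemma B.1.** *Let $\mathbb E$ be an elementary extension of $\mathbb C(v)$ containing all $e^{\psi_c}$. Then the functions $F_c$, $c\ne0$, are algebraically independent over $\mathbb E$.*

*Proof.* The $\psi_c$ generate a free abelian subgroup of $\mathbb Rv^2+\mathbb Rv^{-2}$. Choose a basis $\mu_1,\dots,\mu_m$.

Exponentials of distinct elements of this group are linearly independent over $\mathbb C(v)$. To see this, take a shortest relation, divide by one of its terms and differentiate. Minimality forces some $e^\psi$ with $\psi\ne0$ to be rational, although it has an essential singularity. Hence the $e^{\mu_i}$ are algebraically independent over $\mathbb C(v)$.

Let $\mathbb F=\mathbb C(v,e^{\mu_1},\dots,e^{\mu_m})$. For any nonzero constants $\zeta_i$, the substitution $e^{\mu_i}\mapsto\zeta_ie^{\mu_i}$ is an automorphism of $\mathbb F$ that commutes with differentiation. It therefore preserves the complex vector space $\mathcal L\subset\mathbb F$ of elements of the form in (L1). The functions $f_c=e^{\psi_c}/(1+v^2)$ are eigenvectors of these automorphisms, with distinct characters. So if a linear combination of the $f_c$ lies in $\mathcal L$, then each of its terms does.

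Suppose the lemma fails. By (O), (L1) and (6), a nontrivial combination of the $f_c$, $c\ne0$, lies in $\mathcal L$. Then some $f_c$ with $c\ne0$ lies in $\mathcal L$, and (L2) gives a rational $w$ with
$$\frac1{1+v^2}=w'+\psi_c'w.$$
The left side has a simple pole at $v=i$, where $\psi_c'$ is regular. If $w$ is regular at $i$, so is the right side. If $w$ has a pole at $i$, the right side has a pole of order at least two. Both cases are contradictory. ∎

Let $\Psi$ be a polynomial on $\mathcal A$, written in the coordinates $F$. Suppose that $\Psi(F(\alpha))=g(\alpha)$ on the interval, with $g$ elementary. Choose $\mathbb E$ in Lemma B.1 to contain $g$ and $\alpha=2\arctan v$ as well.

View $\Psi$ as a polynomial in $(F_c)_{c\ne0}$ whose coefficients are polynomials in $F_0$. By the lemma, the coefficient of every non-constant monomial vanishes along the model. Since $F_0$ ranges over an interval, these coefficients are zero polynomials. Thus $\Psi$ depends on $F_0$ only.

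Taking $g=0$ proves (a). Taking $\Psi$ to be the mean of an estimator proves necessity in (b). For sufficiency, a product of $m\le k$ distinct sign-disagreement indicators has mean $(\alpha/\pi)^m$. ∎

## C Proof of Theorem 2

**(a)** Fix $\alpha$, and let $r=N-a(Z)-a(Z')$ be the optimal residual in (1), viewed as a table. It has both symmetries.

The normal equations and exchangeability give $\mathrm E[r\,e(Z)]=0$ for every even function $e$ of the bin. The sign symmetry gives the same for odd $e$. Hence the entrywise product $p(\alpha)(1+\varepsilon r)$ is a probability table in $\mathcal A$ for small $|\varepsilon|$.

By Theorem 1(a), the mean of $T$ under this table equals $\pi$ times the mean of $N$, which is
$$\alpha+\varepsilon\pi\,\mathrm E[Nr]=\alpha+\varepsilon\pi\,\mathrm E[r^2].$$
Differentiating at $\varepsilon=0$ gives
$$\mathrm{Cov}\Big(T,\sum_jr(q_j,q_j')\Big)=\pi\,\mathrm E[r^2].$$
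By Cauchy–Schwarz, $\mathrm{Var}(T)\ge\pi^2\mathrm E[r^2]/k=V/k$. The estimator in the statement has this variance. It is unbiased at every angle because the margins do not depend on $\alpha$.

**(b)** A constant $a$ shows that $V\le\pi^2\,\mathrm{Var}\,N=\alpha(\pi-\alpha)$. At $\alpha=\pi/2$, the function $h$ is constant. As $\alpha\to0$, the value of $\bar h$ on each bin is at most $\alpha/\pi$ divided by the probability of that bin, so $\mathrm{Var}\,\bar h(Z)=O(\alpha^2)$. Both claims now follow from (5).

**(c)** By Theorem 1(a), all unbiased estimators of $g$, for all $k$, have the same mean polynomial $\Psi$ on $\mathcal A$. Let $M(F)$ be the Fisher information matrix of the positive tables in $\mathcal A$. It is positive definite, and its entries are rational in $F$. With $\dot F=dF/d\alpha$, the Cramér–Rao inequality on $\mathcal A$ and Cauchy–Schwarz give
$$k\,\mathrm{Var}(T)\ \ge\ \nabla\Psi^\top M^{-1}\nabla\Psi\ \ge\ \frac{(\nabla\Psi^\top\dot F)^2}{\dot F^\top M\dot F}=\frac{g'(\alpha)^2}{I(\alpha)}.$$

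Both sides of the second inequality are analytic in $\alpha$. It is therefore either strict outside a discrete set or an identity. In the latter case, $M^{-1}\nabla\Psi$ is parallel to $\dot F$ for every $\alpha$. Clearing denominators yields polynomials $n_c$, not all zero, with
$$n_c(F)\dot F_0=n_0(F)\dot F_c$$
along the model. Here $n_0\ne0$, since otherwise all $n_c$ would be zero by Theorem 1(a).

For $c=(t_1,-t_1)$, equation (3) turns this into
$$n_c(F)=n_0(F)\exp\{-t_1^2/(1-\cos\alpha)\}.$$
By Lemma B.1, we may compare coefficients of monomials in $(F_c)_{c\ne0}$. It follows that the exponential is a rational function of $\alpha$. This is impossible, since it is positive and vanishes to infinite order at $\alpha=0$. ∎

## D Proof of Theorem 3

Replacing $Z'$ by $-Z'$ replaces $N$ by $1-N$ and leaves $a(Z')$ unchanged. We may thus assume $\alpha\le\pi/2$.

Inner products in this section are in $L^2(\mathbb R)$. Let $G$ be convolution with $\phi$, so that $0\le G\le1$, and let $h_0(\xi)=\Phi(-|\xi|)$. We use the identity
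$$\sup_u\{2\langle u,f\rangle-\langle u,(1+G)u\rangle\}=\langle f,(1+G)^{-1}f\rangle.\tag{7}$$

**The constant.** At frequency $\omega=\sqrt2\,y$, the Fourier transform of $h_0$ is $\sqrt{2/\pi}\,D(y)/y$, and the multiplier of $G$ is $e^{-y^2}$. By Plancherel's theorem, (2) says that
$$\kappa=\sqrt{2\pi}\,\langle h_0,(1+G)^{-1}h_0\rangle.$$
Direct integration gives $\|h_0\|^2=(\sqrt2-1)/\sqrt\pi$ and $\|h_0'\|^2=1/(2\sqrt\pi)$. The function $1/(1+e^{-\lambda})$ is concave for $\lambda\ge0$. Jensen's inequality with $\lambda=\omega^2/2$ therefore gives
$$\kappa\le\frac{2-\sqrt2}{1+e^{-(1+\sqrt2)/4}}<0.38.$$
For $u(\xi)=e^{-2\xi^2}$, we have $\langle u,h_0\rangle=\arctan(2)/\sqrt{2\pi}$, $\|u\|^2=\sqrt\pi/2$ and $\langle u,Gu\rangle=\|u\|^2/\sqrt3$. Using multiples of $u$ in (7) gives
$$\kappa\ge\frac{\sqrt2\,(\arctan2)^2}{\pi(1+1/\sqrt3)}>0.349.$$

**Angles $\alpha\le\pi/6$.** Put $\tau=\tan\alpha$ and $e(z)=\exp\{-z^2/(2(1+\rho))\}$. The joint density of $(Z,Z')$ is $(2\pi\rho)^{-1/2}e(z)e(z')$ times the $N(0,\rho\tau^2)$ density at $z-z'$. Given $a$, define
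$$u(\xi)=a(\tau\xi)e(\tau\xi),\qquad h_1(\xi)=h_0(\xi)e^{-\eta\xi^2},\qquad\eta=\frac{1-\rho}{2\rho}.$$
Since $e(z)^2\le e^{-z^2/2}$ and $\rho^{-1/2}e^{-\rho\omega^2/2}\ge e^{-\omega^2/2}$, we obtain
$$\mathrm E[a(Z)h(Z)]=\frac{\tau\langle u,h_1\rangle}{\sqrt{2\pi}},\qquad\mathrm E[a(Z)^2]\ge\frac{\tau\|u\|^2}{\sqrt{2\pi}},\qquad\mathrm E[a(Z)a(Z')]\ge\frac{\tau\langle u,Gu\rangle}{\sqrt{2\pi}}.\tag{8}$$
The objective in (1) equals
$$\alpha/\pi-4\,\mathrm E[a(Z)h(Z)]+2\,\mathrm E[a(Z)^2]+2\,\mathrm E[a(Z)a(Z')].$$
By (7) and (8),
$$V/\pi\ge\alpha-\tau\sqrt{2\pi}\,\langle h_1,(1+G)^{-1}h_1\rangle.$$

Write $(1+G)^{-1}=\frac12+W$, where $0\le W\le\frac12$ as an operator. Since $0\le h_1\le h_0$,
$$\begin{aligned}\langle h_1,(1+G)^{-1}h_1\rangle-\langle h_0,(1+G)^{-1}h_0\rangle&\le|\langle h_1-h_0,W(h_1+h_0)\rangle|\\&\le\eta\,\|\xi^2h_0\|\,\|h_0\|.\end{aligned}$$
The bound $h_0(\xi)\le e^{-\xi^2/2}/2$ gives $\|\xi^2h_0\|^2\le3\sqrt\pi/16$, whence $\sqrt{2\pi}\,\|\xi^2h_0\|\,\|h_0\|<0.7$. It now suffices to prove
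$$\frac{\tan\alpha}\alpha\big(\kappa+0.35(\sec\alpha-1)\big)\le\kappa+(1-\kappa)\frac\alpha\pi.$$
The left side is convex, as its power series has nonnegative coefficients. The two sides agree at $0$. At $\pi/6$, the bound $\kappa<0.38$ makes the left side less than $\kappa+0.1$ and the right side greater than $\kappa+0.1$. This proves the inequality on $[0,\pi/6]$.

**Angles $\pi/6\le\alpha\le\pi/2$.** Let $\chi(\alpha)=\arccos(\cos^2\alpha)$. Two conditionally independent copies of $Z'$ given $Z$ have correlation $\rho^2$. Computing the probability that their signs differ gives $2\,\mathrm E[h(Z)(1-h(Z))]=\chi/\pi$. Hence $\mathrm{Var}\,h(Z)=\mathrm{Var}\,N-\chi/(2\pi)$, and (5) yields
$$V\ge\pi\chi(\alpha)-\alpha(\pi-\alpha).$$
Since $2-\kappa<1.651$, it suffices to show that $\chi(\alpha)\ge1.651\,\alpha(1-\alpha/\pi)$. At $\pi/6$, the left side exceeds $0.722$ and the right side is below $0.721$. On $[\pi/6,\pi/2]$, concavity of the cosine gives
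$$\chi'(\alpha)=\frac{2\cos\alpha}{\sqrt{1+\cos^2\alpha}}\ge\sqrt2\cos\alpha\ge\frac{3\sqrt6}4\Big(1-\frac{2\alpha}\pi\Big).$$
As $3\sqrt6/4>1.651$, the left side grows at least as fast as the right side.

**Sharpness.** Fix an even step function $u_0$ with bounded support. Take $a(z)=u_0(z/\tau)$, and choose thresholds that include its jumps. As $\alpha\to0$, the three expectations in (8), divided by $\tau/\sqrt{2\pi}$, converge to $\langle u_0,h_0\rangle$, $\|u_0\|^2$ and $\langle u_0,Gu_0\rangle$. Along these quantizers,
$$\limsup_{\alpha\to0}\frac V{\alpha(\pi-\alpha)}\le1-\sqrt{2\pi}\,\{2\langle u_0,h_0\rangle-\langle u_0,(1+G)u_0\rangle\}.$$
Such step functions approximate the even function $(1+G)^{-1}h_0$ in $L^2$. The right side thus comes arbitrarily close to $1-\kappa$. ∎

## E Proof of Theorem 4

We first describe functions that the extra projection alone can estimate. Let
$$\Omega=\{\rho\in\mathbb C:\ |\rho-3|<4,\ |\rho+3|<4\}.$$
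Equivalently, $\rho\in\Omega$ when both $1/(1+\rho)$ and $1/(1-\rho)$ have real part greater than $1/8$. This convex lens meets the real line in $(-1,1)$.

**Lemma E.1.** *Let $H$ be holomorphic on $\Omega$, continuous on $\overline\Omega$ and real on $(-1,1)$, with $|H(\rho)|\le\Lambda|1-\rho^2|$ on $\partial\Omega$. Then $\int_0^\alpha H(\cos\vartheta)\,d\vartheta$ has an unbiased estimator based on the extra projection. Its second moment is $O(\Lambda^2)$, uniformly in $\alpha\in(0,\pi)$.*

*Proof.* For $\rho\in(-1,1)$, split Cauchy's formula
$$H(\rho)=\frac1{2\pi i}\oint_{\partial\Omega}\frac{H(\zeta)}{\zeta-\rho}\,d\zeta$$
into the two boundary arcs. On the arc through $-1$, substitute $\omega=1/(1+\zeta)=1/8+iy$ and put $w=1/(1+\rho)>1/2$. Then
$$\frac{d\zeta}{\zeta-\rho}=-\frac{d\omega}\omega-\frac{d\omega}{w-\omega},\qquad\frac1{w-\omega}=\int_0^\infty e^{-sw}e^{s/8}e^{isy}\,ds.$$
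On this arc $|H|=O(\Lambda/|\omega|)$. So the term $d\omega/\omega$ contributes a constant of size $O(\Lambda)$, and $H$ has norm $O(\Lambda)$ in $L^2(dy)$.

Apply Plancherel's theorem to the second term, treat the other arc symmetrically, and take real parts. This gives
$$H(\rho)=c+\int_0^\infty e^{s/8}\big\{u_+(s)e^{-s/(1+\rho)}+u_-(s)e^{-s/(1-\rho)}\big\}\,ds,$$
where $c$ and $u_\pm$ are real, do not depend on $\rho$, and satisfy $|c|+\|u_+\|_2+\|u_-\|_2=O(\Lambda)$.

The density of $S$ is $e^{-s/4}/4$. By (4) and Fubini's theorem, the estimator
$$\pi cN+4\pi e^{3S/8}\big\{u_+(S)C_S/2+u_-(S)B_S\big\}$$
has the required mean. Given $S=s$, its second term vanishes unless $\max(Z^2,Z'^2)>s$, which has probability at most $2e^{-s/2}$. The second moment of that term is therefore at most $8\pi^2\int_0^\infty(|u_+|+|u_-|)^2ds=O(\Lambda^2)$. ∎

**The bias of one step.** For $\alpha_0\in J$, define a table of weights entrywise by
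$$w_0=g(\alpha_0)+\frac{g'(\alpha_0)}{I(\alpha_0)}\cdot\frac{\dot p(\alpha_0)}{p(\alpha_0)},$$
and let $m(\alpha)=\mathrm E_\alpha w_0(q_1,q_1')$. Then $m$ and $g$ have the same value and derivative at $\alpha_0$, and
$$\mathrm{Var}_{\alpha_0}(w_0)=g'(\alpha_0)^2/I(\alpha_0).\tag{9}$$
Thus $R(\alpha)=\{g(\alpha)-m(\alpha)\}/(\alpha-\alpha_0)^2$ has a removable singularity at $\alpha_0$.

**Lemma E.2.** *The function $R$ has an unbiased estimator $\hat R$ based on six of the fixed-threshold projections and the extra projection. Its second moment is bounded uniformly in $\alpha\in(0,\pi)$ and $\alpha_0\in J$.*

*Proof.* Let $P_1$ be the polynomial of degree at most five that matches $(\alpha-\alpha_0)^{-2}$ and its first two derivatives at $0$ and $\pi$. Let $P_2$ match $gP_1$ in the same way. The coefficients of $P_1$ and $P_2$, and the entries of $w_0$, are bounded uniformly over $\alpha_0\in J$. We have
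$$R=P_2-P_1m+R_1,\qquad R_1=(g-m)\{(\alpha-\alpha_0)^{-2}-P_1\}+(gP_1-P_2).$$
Five pairs of sign bits give bounded unbiased estimators of $P_1(\alpha)$ and $P_2(\alpha)$. A sixth projection gives an independent one of $m(\alpha)$. It remains to estimate $R_1$.

The function $\alpha=\arccos\rho$ is holomorphic on $\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big)$, which contains $\overline\Omega\setminus\{\pm1\}$. By (3), every $F_c$ extends holomorphically to the same domain.

On $\overline\Omega\setminus\{\pm1\}$, the exponential in (3) has modulus at most one. So $dF_c/d\alpha$ is bounded there, and $dF_c/d\rho=O(|1-\rho^2|^{-1/2})$. Integrating along segments from $\rho=0$ shows that $F_c$ is bounded too. By Lemma A.1, $m$ and $dm/d\alpha$ are bounded on this set, uniformly in $\alpha_0$.

Near $\alpha=0$, both $(\alpha-\alpha_0)^{-2}-P_1$ and $gP_1-P_2$ are $O(|\alpha|^3)$, with derivatives $O(|\alpha|^2)$. Since $|\alpha|^2$ is comparable to $|1-\rho|$ there, $R_1\to0$ and
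$$H:=dR_1/d\alpha=O(|1-\rho|)$$
as $\rho\to1$ in $\overline\Omega$. Likewise, $H=O(|1+\rho|)$ near $-1$. On the rest of $\partial\Omega$, the angle stays away from $J$, so $H$ is uniformly bounded. Lemma E.1 therefore applies with $\Lambda$ independent of $\alpha_0$, and it gives the required estimator of $R_1$. ∎

**The estimator.** Let $n=\lfloor k^{2/3}\rfloor$. Use disjoint groups of projections as follows.

1. From $n$ projections, compute the Hamming estimate and clip it to $J$. Call the result $\alpha_0$.
2. From two more groups of $n$, compute Hamming estimates $\hat\alpha_1,\hat\alpha_2$. Put $U=(\hat\alpha_1-\alpha_0)(\hat\alpha_2-\alpha_0)$.
3. From six more and the extra projection, compute $\hat R$.
4. Average $w_0$ over the remaining $k-3n-6>0$ projections to obtain $\bar w$.

Set $\hat g=\bar w+U\hat R$. Given $\alpha_0$, the three quantities are independent, and
$$\mathrm E[\hat g\mid\alpha_0]=m(\alpha)+(\alpha-\alpha_0)^2R(\alpha)=g(\alpha)$$
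for every $\alpha\in(0,\pi)$. This proves unbiasedness. It also gives
$$\mathrm{Var}(\hat g)=\frac{\mathrm E[\mathrm{Var}(w_0\mid\alpha_0)]}{k-3n-6}+\mathrm E[\mathrm{Var}(U\hat R\mid\alpha_0)].$$

For $\alpha\in J$, clipping can only reduce the error of the pilot, so $\mathrm E(\alpha_0-\alpha)^4=O(n^{-2})$. Consequently,
$$\mathrm EU^2=\mathrm E\{(\alpha-\alpha_0)^2+\alpha(\pi-\alpha)/n\}^2=O(n^{-2}),$$
and the second term is $O(n^{-2})$ by Lemma E.2.

The variance of $w_0$ is smooth in $(\alpha,\alpha_0)\in J^2$. By (9), the numerator of the first term is $g'(\alpha)^2/I(\alpha)+O(n^{-1/2})$. With our choice of $n$, all error terms are $O(k^{-4/3})$. ∎

## F Proof of Proposition 1

Let $S$ now be exponential with rate $(\beta-1)/2$, and put
$$Y=C_S+2\beta^{-2}e^{\gamma S}B_S.$$
The difference $|q_j-q_j'|$ counts the thresholds between $z_j$ and $z_j'$. Each summand of the estimator is therefore distributed as $X=N+\sum_{r=1}^{K-1}Y_r$, where the $Y_r$ are conditionally independent copies of $Y$ given $(Z,Z')$.

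**The mean.** Write $x=\tan^2(\vartheta/2)$. Then $1/(1+\cos\vartheta)=(1+x)/2$ and $1/(1-\cos\vartheta)=(1+1/x)/2$. Also, $\mathrm Ee^{-\lambda S}=(\beta-1)/(\beta-1+2\lambda)$ whenever the denominator is positive. Equation (4) gives
$$\mathrm EY=\frac{2(\beta-1)}\pi\int_0^\alpha\Big(\frac1{\beta+x}+\frac x{\beta(\beta+x)}\Big)d\vartheta=\frac{2\alpha}\pi\Big(1-\frac1\beta\Big).$$
Hence $\mathrm EX=\Gamma\alpha/\pi$, which proves unbiasedness.

**The variance.** Take $\alpha$ small. All implied constants depend only on $\beta$. For $W=e^{\gamma S}B_S$, the same computation gives
$$\mathrm EW\le\mathrm EW^2=\frac1\pi\int_0^\alpha\frac{\beta-1}{1/x-\beta+2/\beta}\,d\vartheta=O(\alpha^3).$$
If $B_S=0$ then $Y\in\{0,1\}$, and otherwise $Y\le4W$. Thus $\mathrm EY^2\le\mathrm EY+O(\alpha^3)$.

The density of $\sqrt S$ is bounded, so
$$\bar Y:=\mathrm E[Y\mid Z,Z']\le O(|Z-Z'|)+2\,\mathrm E[W\mid Z,Z'].$$
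It follows that $\mathrm E\bar Y^2=O(\alpha^2)$.

Further, $N=1\{|Z+Z'|<|Z-Z'|\}$, where $Z+Z'$ is independent of $Z-Z'$ and has bounded density. So $\mathrm E[N|Z-Z'|]=O(\alpha^2)$, and hence $\mathrm E[N\bar Y]=O(\alpha^2)$. Therefore
$$\begin{aligned}\mathrm EX^2&=\mathrm EN+(K-1)\mathrm EY^2+2(K-1)\mathrm E[N\bar Y]+(K-1)(K-2)\mathrm E\bar Y^2\\&\le\Gamma\alpha/\pi+O(K^2\alpha^2).\end{aligned}$$
Multiplying by $\pi^2/\Gamma^2$ and using $\Gamma\ge(1-1/\beta)K$ completes the proof. ∎
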